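# Symmetry Costs SGD Only a Logarithm on Merged Staircases

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse function on the $d$-dimensional hypercube is a merged staircase if its monomials can be ordered so that each introduces at most one new variable. Two-layer networks trained by SGD learn almost every such function from $O(d)$ samples. The exceptions include tribes and recursive majority. Their symmetry holds the weights near a subspace on which the target cannot be represented, and the number of steps that SGD then needs has been open. We prove that it is $\Theta(d\log d)$ when the activation may be chosen and the step size has the usual order $1/d$. One fixed activation lets a network of constant width, trained layer by layer with online SGD, learn *every* merged staircase from $O(d\log d)$ samples. All input coordinates share one learning rate, and no noise is injected. For a given target, a $C^1$-small perturbation of $\tanh$ is enough. On the exceptional targets, a matching lower bound holds for all smooth activations and all widths.

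## 1 Introduction

Networks learn sparse functions in stages: the coordinates found so far create a gradient toward the next one. Abbe, Boix-Adserà and Misiakiewicz (2022) made this precise through the merged-staircase property. In the mean-field regime, it is necessary for learning from $O(d)$ samples, and it is sufficient outside a null set of Fourier coefficients.

That null set contains basic examples. If a permutation of the inputs preserves the target, the population gradient keeps the permuted weights equal. Abbe et al. (2023) remark that SGD "will require many more steps to break this symmetry", and they suggest avoiding the problem by giving each coordinate its own random learning rate. We determine how many steps SGD needs without this change.

Let $x$ be uniform on $\{\pm1\}^d$. Let $z\in\Omega=\{\pm1\}^P$ be its restriction to $P$ unknown coordinates, and let $x'$ be the rest. The label satisfies $|y|\le1$, and the pair $(z,y)$ has a fixed law and is independent of $x'$. The target $h(z)=\mathbb E[y\mid z]$ depends on all $P\ge1$ variables. The network is

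$$f(x)=c+\frac1N\sum_{j=1}^N a_j\,\sigma(w_j\cdot x+b_j),$$

and its risk is $R=\mathbb E(h-f)^2$. Online SGD draws a fresh sample at each step and updates

$$\begin{aligned}w_j&\leftarrow(1-\eta^w\lambda)w_j+\eta^w a_j\,(y-f(x))\,\sigma'(w_j\cdot x+b_j)\,x,\\ a_j&\leftarrow a_j+\eta^a\,(y-f(x))\,\sigma(w_j\cdot x+b_j).\end{aligned}\tag{1}$$

We make three contributions:

1. We prove that (1) learns every merged staircase in $O(d\log d)$ steps, with no exceptional set.
2. We construct activations that make the symmetric solutions unstable while keeping the irrelevant coordinates stable.
3. We prove that the factor $\log d$ is necessary for every staircase on which our bound does not improve to $O(d)$.

Section 2 states the result and explains its mechanism. Section 3 gives examples, and Section 4 discusses earlier work. The proofs are in Appendix A.

## 2 Symmetry Costs One Logarithm

### 2.1 Main Theorem

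**Definition 1.** The function $h$ is a *merged staircase* if the sets $S$ with Fourier coefficient $\hat h(S)\ne0$ can be ordered so that each has at most one element outside the union of its predecessors.

**Definition 2.** A subspace $V\subseteq\mathbb R^P$, with orthogonal projection $\Pi$, is *closed* if $\mathbb E[z\mid\Pi z]$ and $\mathbb E[h(z)z\mid\Pi z]$ take values in $V$. The function $h$ is *degenerate* if, for some closed $V$,
$$\Delta:=\mathbb E\big(h-\mathbb E[h\mid\Pi z]\big)^2>0.$$

If a group of signed permutations preserves $h$, its fixed subspace is closed. Indeed, the group preserves $\Pi z$, so it fixes both conditional expectations.

**Definition 3.** An activation $\sigma$ with bounded continuous derivatives of orders $0,\dots,5$ is *rich* if the functions $\gamma\sigma(\cdot+b)$, for $(\gamma,b)\in\mathbb R^2$, are dense in $C^2$ on every compact interval.

To build one, list all pairs of a rational polynomial and an interval $[-k,k]$. Cut each polynomial off smoothly outside its interval, scale it to have $C^5$ norm at most one, and place the pieces side by side.

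**Training procedure.** Set $c=-2$ and $a_j=\gamma_j/d$. Start from any weights with $\|w_j\|_\infty\le\sqrt{\delta/d}$; zero is allowed. Run $n_1$ steps of (1) with $\eta^w=\delta$, $\lambda=1/d$ and $\eta^a=0$. Then run $n_2$ steps with $\eta^w=0$ and a constant $\eta^a$.

**Theorem 1.** *Let $h$ be a merged staircase and let $\varepsilon>0$.*

1. *Let $\sigma$ be rich, and let the $\gamma_j$ and $b_j$ be independent standard Gaussians. There are constants $N,\delta,C,\eta^a,n_2$ such that, for all large $d$, the procedure with $n_1=\lceil Cd\log d\rceil$ achieves $R\le\varepsilon$ with probability at least $1-\varepsilon$.*
2. *The same holds with all $b_j=0$, for suitable constants $\gamma_j$ and a smooth activation depending on $h$. This activation can be taken arbitrarily close to $\tanh$ in $C^1(\mathbb R)$.*
3. *Suppose $h$ is degenerate. For every $K$ there is $c_K>0$ with the following property. Consider any run of (1), of any width, with $|c|,\|\sigma\|_{C^2}\le K$ and initial weights $\|w_j\|_\infty\le K/\sqrt d$. Suppose that at every step*
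$$|a_j|\le K,\qquad \eta^w|a_j|\le K/d,\qquad 0\le\eta^w\lambda\le1.$$
*Then, after any $n\le c_K\,d\log d$ steps, $R\ge\Delta/2$ with probability $1-O(d^{-1/2})$.*
4. *If $h$ is not degenerate, the factor $\log d$ can be removed from Parts 1 and 2.*

Given the $\gamma_j$, our procedure satisfies the hypotheses of Part 3, so the bounds match. Part 3 also allows the two layers to be trained together. Its step-size condition says that the gradient of one sample changes that sample's own pre-activation by $O(1)$.

### 2.2 Curvature Destabilizes Symmetric Solutions

During the first phase $f=-2+O(1/d)$, so the neurons essentially decouple. Put $r=h+2\in[1,3]$. A neuron with $\psi=\gamma_j\sigma(\cdot+b_j)$ and relevant weights $u\in\mathbb R^P$ climbs the potential
$$\Psi(u)=\mathbb E[r\,\psi(u\cdot z)]-\tfrac12|u|^2.$$
Write $\varphi=\psi'$. The Hessian of $\Psi$ and its common diagonal entry are
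$$H(u)=\mathbb E[r\varphi'(u\cdot z)zz^\top]-I,\qquad\kappa(u)=\mathbb E[r\varphi'(u\cdot z)]-1.$$
The number $\kappa$ is also the growth rate of each irrelevant weight. We therefore need $H$ to have a positive eigenvalue at symmetric critical points while its diagonal stays negative.

Let $\mathcal B$ be the closed unit ball of $\mathbb R^P$, and let $J=[-\sqrt P,\sqrt P]$.

**Definition 4.** The function $\psi$ is *tame* if $u\cdot\nabla\Psi(u)<0$ for $|u|=1$, and every critical point $u\in\mathcal B$ satisfies $\det H(u)\ne0$, $\kappa(u)<0$, and $\varphi(u\cdot z)>0$ for all $z\in\Omega$.

By compactness and the implicit function theorem, tameness is open in $C^2(J)$, and the finitely many local maxima in $\mathcal B$ move continuously.

**Proposition 1.** *For every merged staircase there are a smooth $\psi$, arbitrarily close to $\frac14\tanh$ in $C^1(J)$, and distinct positive numbers $\alpha_1,\dots,\alpha_m$, such that:*

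- *each $\alpha_\ell\psi$ is tame;*
- *for every choice of local maxima $u_\ell\in\mathcal B$ of their potentials, the functions $z\mapsto\psi(u_\ell\cdot z)$ span $\mathbb R^\Omega$.*

For the idea, suppose $u_1=u_2$. Inputs with $z_1=z_2$ do not see the direction $e_1-e_2$. Making $\psi$ sharply concave at their pre-activations lowers $\kappa$ without affecting that direction. Making $\psi$ convex at the other pre-activations then destabilizes it. The difficulty is that a single function $\psi$ must do this at many critical points, without stabilizing saddles created earlier.

### 2.3 Sampling Noise Escapes the Saddles

Write $w=(u,v)$, where $v$ holds the irrelevant weights. In the first phase, each neuron follows

$$w_{k+1}=(1-\eta)w_k+\eta\,(y_k+2+\epsilon_k)\,\varphi(w_k\cdot x_k)\,x_k,\qquad\eta=\delta/d.\tag{2}$$

Here $\epsilon_k$ depends on the samples up to step $k$, and $|\epsilon_k|=O(1/d)$ uniformly.

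**Proposition 2.** *Let $\psi$ be tame, with bounded continuous derivatives up to order five. Let $\mathcal U$ be the set of points $(u,0)$ such that $u\in\mathcal B$ is a local maximum of $\Psi$. For every $\zeta>0$ and all sufficiently small $\delta$, with $n=\lceil Cd\log d\rceil$,*
$$\lim_{C\to\infty}\limsup_{d\to\infty}\ \mathbb P\big(\operatorname{dist}(w_n,\mathcal U)>2\zeta\big)=0.$$
*If every critical point in $\mathcal B$ is a local maximum, the same holds with $n=\lceil Cd\rceil$.*

Sampling noise displaces a neuron from a saddle by about $d^{-1/2}$, and this displacement doubles every $O(d)$ steps. This is the source of the logarithm.

## 3 Examples

### 3.1 Transitive Symmetry Forces the Logarithm

Let $h$ be a nonconstant monotone Boolean function that is invariant under a transitive permutation group. Its degree-one Fourier coefficients equal its influences, which are all positive, so it is a merged staircase. The line through $(1,\dots,1)$ is closed. Hence $h$ is degenerate unless it is a function of $\sum_i z_i$.

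**Corollary 1.** *In the sense of Theorem 1, every monotone transitive Boolean function that is not a function of $\sum_i z_i$ has sample complexity $\Theta(d\log d)$.*

This covers tribes, recursive majority, and every monotone graph property that is not determined by the number of edges.

### 3.2 High-Order Asymmetry Costs No More

For $k\ge2$, consider a suitably scaled copy of
$$h_k(z)=\sum_{i=1}^{2k}z_i+\prod_{i=1}^k(z_{2i-1}-z_{2i}).$$
It is preserved by permuting the pairs and by swapping within an even number of pairs. This group is transitive, so $h_k$ is a degenerate staircase.

The correlation of the product term with a neuron is odd in each difference $w_{2i-1}-w_{2i}$. It therefore vanishes to order $k$ at symmetric weights. By analogy with the information exponent (Ben Arous et al., 2021), one might expect about $d^{k-1}$ steps. Theorem 1 gives $\Theta(d\log d)$ for every $k$, because the instability comes from the activation.

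## 4 Related Works

Abbe et al. (2022) prove $O(d)$ learnability for generic merged staircases and exhibit symmetric ones that fail. Their definition of learnability allows the activation to depend on the target. Part 3 is a quantitative extension of their symmetry argument. Abbe et al. (2023) return to these exceptions without proving a bound for them, and Joshi et al. (2024) obtain $O(d)$ guarantees using coordinate-wise learning rates. To our knowledge, no near-linear bound covering all staircases was known for SGD with a common learning rate and isotropic initialization. Glasgow (2024) proves a $d\,\mathrm{polylog}\,d$ bound for XOR, where the target supplies the unstable direction.

Ziyin (2024) shows that a mirror of the loss is invariant under the gradient, and that the Hessian there splits into tangential and normal blocks. Our construction controls these blocks separately. His symmetries hold for each sample, so noise cannot leave the mirror, whereas ours hold only in expectation.

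The reduction of online SGD to a few summary statistics follows Saad and Solla (1995) and Ben Arous et al. (2022). Logarithmic exit times from saddles are classical for diffusions (Kifer, 1981; Bakhtin, 2011), and Daneshmand et al. (2018) study escape driven by sampling noise. Building an activation from a dense list of pieces is a device of Maiorov and Pinkus (1999).

## 5 Conclusion

Every merged staircase can be learned by SGD from $O(d\log d)$ samples, and this order is optimal on the degenerate ones for steps of order $1/d$. The upper bound uses layer-wise training and a constructed activation, and its constants are not explicit. Whether unmodified $\tanh$ or ReLU networks achieve the same rate remains open.

## References

- E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property. COLT 2022. arXiv:2202.08658.
- E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT 2023. arXiv:2302.11055.
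- Y. Bakhtin. Noisy heteroclinic networks. *Probab. Theory Relat. Fields*, 2011.
- G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
- G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD. NeurIPS 2022.
- H. Daneshmand, J. Kohler, A. Lucchi, T. Hofmann. Escaping saddles with stochastic gradients. ICML 2018.
- M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity. ICLR 2024.
- N. Joshi, T. Misiakiewicz, N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. NeurIPS 2024. arXiv:2407.05622.
- Y. Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. *Israel J. Math.*, 1981.
- V. Maiorov, A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 1999.
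- D. Saad, S. Solla. On-line learning in soft committee machines. *Phys. Rev. E*, 1995.
- L. Ziyin. Symmetry induces structure and constraint of learning. ICML 2024. arXiv:2309.16932.

## Appendix A Proofs

### A.1 Proof of Proposition 1

Fix $\varphi_0\in C_c^\infty(\mathbb R)$ with $0\le\varphi_0\le\frac14$ and $\varphi_0=\frac14\tanh'$ near $J$. Since $|\tanh''|<1$ and $\mathbb E[rzz^\top]\preceq3I$, its Hessian is negative definite on $\mathcal B$.

We modify $\varphi_0$ finitely many times within $C_c^\infty$, each time by an arbitrarily small amount in the sup norm. We may therefore assume throughout that $|\varphi|<\frac13$ and that $\varphi>0$ on $J$. Bessel's inequality gives $|\mathbb E[r\varphi(u\cdot z)z]|<1$. So all critical points lie inside $\mathcal B$, and the gradient points inward on its boundary.

We often use the following consequence of compactness. If $\tilde\varphi$ is uniformly close to $\varphi$, then every critical point of $\tilde\varphi$ is close to a critical point of $\varphi$.

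The *values* of $u$ are the numbers $u\cdot z$ for $z\in\Omega$. Let $\nu(u)$ be the number of distinct nonzero values. It is an even integer and is lower semicontinuous in $u$. Put
$$g_t(u)=\mathbb E[rz\,\mathbf 1\{u\cdot z=t\}],\qquad M_t(u)=\mathbb E[rzz^\top\mathbf 1\{u\cdot z=t\}].$$

Call $\varphi$ *regular* if its critical points have nonsingular Hessians, it is affine near each of their values, and any two critical points $u,u'$, possibly equal, satisfy

$$u\cdot z=u'\cdot z'\quad\Longrightarrow\quad g_t(u)\cdot z=g_t(u')\cdot z'\ \text{ for all }t.\tag{3}$$

**Lemma 1.** *Regular functions are dense in $C_c^\infty$ for the $C^1$ norm.*

*Proof.* Interpolate $\varphi$ piecewise linearly on a fine grid $(t_i)$ that covers its support and omits $0$. Regard the heights at the interior nodes as parameters.

For each assignment of the points $z\in\Omega$ to linear pieces, the critical point equation is a linear system in $u$. When all heights vanish, this system reads $u=0$. Hence its determinant and the functions $u\cdot z-t_i$ are nonzero rational functions of the heights.

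After a small change of heights, there are finitely many critical points, all nonsingular, and none has a value at a node. Mollify with a narrow even kernel. This changes nothing near these points, creates no others, and gives a function $C^1$-close to $\varphi$.

Let $T$ be the set of all values of all critical points. Near $t\in T$, the function has the form $s\mapsto\mu_t+\beta_ts$. Vary these coefficients slightly, using cutoffs. Each critical point $u$ continues as

$$u(\mu,\beta)=\Big(I-\sum_t\beta_tM_t(u)\Big)^{-1}\sum_t\mu_tg_t(u),\tag{4}$$

and no new ones appear.

If a coincidence $u\cdot z=u'\cdot z'$ is not an identity in $(\mu,\beta)$, an arbitrarily small change increases $|T|$. Since $|T|$ is at most $2^P$ times the number of critical points, this can be repeated only finitely often. At the end, every coincidence is an identity of rational functions. Setting $\beta=0$ in it gives (3). ∎

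**Lemma 2.** *Let $\varphi$ be regular and let $u$ be critical. Let $V=V(u)$ be the span of the vectors $g_t(u)$, with orthogonal projection $\Pi$.*

*(a) We have $u\in V$, and the level sets of $z\mapsto u\cdot z$ are the fibres of $\Pi$ on $\Omega$. Let $p_t$ be the value of $\Pi z$ on the level set of $t$. Then $g_t=\rho_tp_t$ with $\rho_t>0$, and $p_t=0$ exactly when $t=0$. For every activation, $\nabla\Psi$ maps $V$ into $V$.*

*(b) $V$ is spanned by vectors in $\{0,\pm1\}^P$ with disjoint supports, which we call blocks.*

*(c) Near $u$, we have $\nu=\nu(u)$ on $V$ and $\nu>\nu(u)$ off $V$.*

*(d) Either $V=\mathbb R^P$ and $\nu(u)=2^P$, or some block has at least two elements.*

*Proof.* (a) Criticality gives $u=\sum_t\varphi(t)g_t\in V$. Condition (3) with $u'=u$ then identifies level sets with fibres. Thus $g_t=\Pi g_t=\rho_tp_t$, where $\rho_t=\mathbb E[r\mathbf 1\{u\cdot z=t\}]$. The zero level set is symmetric under $z\mapsto-z$, so $p_0=0$; conversely $t=u\cdot p_t$. For $w\in V$ and any $\tilde\varphi$, the gradient is $\sum_t\tilde\varphi(w\cdot p_t)g_t-w\in V$.

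(b) Let $A$ be the set of coordinates that do not vanish identically on $V$. Take $w\in V$ with support $A$. The set $\{z:w\cdot z=\|w\|_1\}$ is a union of fibres. The sum of the corresponding $g_t$ lies in $V$ and is a positive multiple of $\operatorname{sign}(w)$. Hence $\operatorname{sign}(w)\in V$.

Group the coordinates in $A$ into blocks according to proportionality on $V$. Each block vanishes on its own hyperplane of $V$. Crossing that hyperplane at a generic point flips exactly the signs in the block. So $V$ contains a $\{0,\pm1\}$ vector supported on each block. These vectors span $V$, because $\dim V$ is at most the number of blocks.

(c) Near $u$, distinct values stay distinct and nonzero values stay nonzero. Thus $\nu(w)=\nu(u)$ forces $w\cdot z$ to be constant on every fibre. By (b), differences within fibres span $V^\perp$, so $w\in V$. The converse follows from (a).

(d) If all blocks are singletons, then $V=\mathbb R^A$. Since $g_t\in V$, we get $\hat h(S\cup\{i\})=0$ for all $S\subseteq A$ and $i\notin A$. If $A\ne[P]$, the first set in the staircase ordering that is not contained in $A$ contradicts this. ∎

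Call a value $t$ *extreme* if $|p_t|^2$ takes its maximum $|A|$. Equivalently, $z$ agrees with $p_t$ on $A$ throughout that level set. The extreme $p_t$ span $V$.

**Lemma 3.** *Let $P\ge3$ and let $\varphi$ be regular. If two critical points $u,u'$ share a nonzero value, then they have the same nonzero values and the same extreme values. If also $H(u)$ is negative definite on $V(u)$, then $H(u')$ is negative definite on $V(u')$.*

*Proof.* Join two nonzero values $s,t$ of $u$ when $p_s\cdot p_t\ne0$. We first show that this graph is connected.

Every nonzero $p_t$ is joined to an extreme vector with matching signs. Two extreme vectors that differ on one block, of size $m$, have inner product $|A|-2m$. If this is zero, then $m\ge2$, by Lemma 2(d) and $P\ge3$. In that case, flip one coordinate of the block in the first vector and project onto $V$. The result has inner products $|A|-2$ and $2$ with the two vectors, so it is joined to both. This proves connectivity, and the same argument applies to $u'$.

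If $s$ is a shared value, (3) gives
$$\rho_t\,p_t\cdot p_s=\rho'_t\,p'_t\cdot p'_s\quad\text{for all }t,$$
where a side is zero if $t$ is not a value of that point. So the neighbours of a shared value are shared, and by connectivity all nonzero values are shared.

Exchanging $s$ and $t$ shows that $\rho_t/\rho_t'$ is constant along edges, hence constant. Therefore $|p_t|^2$ is proportional to $|p_t'|^2$, and the extreme values agree.

Finally, $H(u)+I$ acts on $V(u)$ as $\sum_t\varphi'(t)\rho_tp_tp_t^\top$. Its nonzero eigenvalues are those of the matrix $(\varphi'(t)\rho_t\,p_t\cdot p_s)_{s,t\ne0}$, which is the same for $u'$. ∎

Let $(\star_k)$ be the following property of $\varphi$: *every critical point has $\kappa<0$, and every critical point with $H\preceq0$ has $\nu\ge k$.* It is $C^1$-open, by compactness and the lower semicontinuity of $\nu$.

**Lemma 4.** *There is a regular $\varphi$, arbitrarily close to $\varphi_0$ in the sup norm, that satisfies $(\star_{2^P})$.*

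*Proof.* A regular function $C^1$-close to $\varphi_0$ has $H\prec0$ on $\mathcal B$, and it satisfies $(\star_2)$ by Lemma 2(d). Starting from it, we pass from $(\star_k)$ to $(\star_{k+1})$ for each $k<2^P$. By Lemma 1, we may assume at each stage that $\varphi$ is regular. If no local maximum has $\nu=k$, there is nothing to do. Otherwise $k$ is even. We first treat $k\ge4$, which forces $P\ge3$.

*Choosing the curvatures.* Let $\mathcal M$ consist of the local maxima with $\nu=k$ and all critical points that share a nonzero value with one of them. Let $\mathcal E$ be the set of their extreme values, and $\mathcal N$ the set of their other nonzero values. Lemma 3 gives three facts:

- Each $u\in\mathcal M$ has $\nu(u)=k$, and $H(u)$ is negative definite on $V(u)$.
- The sets $\mathcal E$ and $\mathcal N$ are disjoint.
- No critical point outside $\mathcal M$ has a value in $\mathcal E\cup\mathcal N$.

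For $u\in\mathcal M$, define
$$H^\circ_u=H(u)-L_-\sum_{t\in\mathcal E}M_t(u),\qquad H^*_u=H_u^\circ+L_+\sum_{t\in\mathcal N}M_t(u).$$

By Lemma 2(d), there is a vector $e=e_i\pm e_j\perp V(u)$ with $i,j$ in one block. On extreme level sets $e\cdot z=0$. Flipping coordinate $i$ of such a $z$ gives a point with $e\cdot z\ne0$. Its value is nonzero, since otherwise $A=\{i,j\}$ and $k=2$. So its value lies in $\mathcal N$.

Thus $e^\top H_u^*e$ does not depend on $L_-$, and it is positive for large $L_+$. Fix such an $L_+$ for all $u\in\mathcal M$. Next choose $L_-$ so large that each $H_u^*$ has negative diagonal and is negative definite on $V(u)$. This is possible because the extreme vectors span $V(u)$. By avoiding finitely many choices of $L_-$, we also make each $H_u^\circ$ nonsingular.

*Adding concavity.* Let $\chi_\epsilon$ be smooth and supported in $[-\epsilon,\epsilon]$, with $\chi_\epsilon(0)=0$, $\chi_\epsilon'(0)=1$ and $-\epsilon\le\chi_\epsilon'\le1$. In particular $|\chi_\epsilon|\le\epsilon$. Put
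$$\varphi_1=\varphi-L_-\sum_{t\in\mathcal E}\chi_\epsilon(\cdot-t).$$

Fix small balls around the old critical points. For small $\epsilon$, all critical points of $\varphi_1$ lie in these balls, and nothing changes in the balls around points outside $\mathcal M$.

In the ball around $u\in\mathcal M$, the new Hessian satisfies $H_1\preceq H+3L_-\epsilon I$. So it has negative diagonal and is negative definite on $V(u)$ throughout the ball. The point $u$ remains critical, with Hessian $H_u^\circ$. By strict concavity along $V(u)$, every other critical point in the ball lies off $V(u)$. Such points have $\nu>k$, by Lemma 2(c).

*Restoring regularity.* Take a regular $\varphi_2$ very close to $\varphi_1$ in $C^1$. Each $u\in\mathcal M$ continues to a locally unique critical point $\tilde u$. The implicit function theorem within the invariant subspace $V(u)$ shows that $\tilde u\in V(u)$, so $\nu(\tilde u)=k$. Every other critical point either continues an old point outside $\mathcal M$ or has $\nu>k$. All have $\kappa<0$.

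Let $\tilde{\mathcal N}=\{\tilde u\cdot z:u\in\mathcal M,\ u\cdot z\in\mathcal N\}$. Only the points $\tilde u$ have values in $\tilde{\mathcal N}$. This follows by continuity for the continuations of the other old points, and from Lemma 3 for points with $\nu>k$.

*Adding convexity.* Put
$$\varphi_3=\varphi_2+L_+\sum_{t\in\tilde{\mathcal N}}\chi_{\epsilon'}(\cdot-t),$$
with $\epsilon'$ sufficiently small. The critical points and their Hessians change only in small balls around the points $\tilde u$. In such a ball,
$$H_3(w)\preceq H_2(w)+L_+\sum_{t\in\mathcal N}M_t(u),$$
with equality at $\tilde u$. The right side can be made arbitrarily close to $H_u^*$.

Hence $\kappa<0$ throughout the ball, and $H_3$ is negative definite on $V(u)$ there. The point $\tilde u$ is still critical, and now $e^\top H_3(\tilde u)e>0$. Every other critical point in the ball lies off $V(u)$, so it has $\nu>k$. Continuations of old points outside $\mathcal M$ keep the signature of their Hessians, and the local maxima among them have $\nu>k$. This proves $(\star_{k+1})$.

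*The case $k=2$.* This is the first stage, so $H\prec0$ on $\mathcal B$ and there is only one critical point. Use the same construction with $\mathcal N=\{0\}$. The Hessians of $\varphi_1$ and $\varphi_2$ remain negative definite on $\mathcal B$. So there are no other critical points to consider, and Lemma 3 is not needed. ∎

*Proof of Proposition 1.* Take $\varphi$ from Lemma 4 and let $\psi(s)=\int_0^s\varphi$. Then $\psi$ is tame. Let $u^1,\dots,u^B$ be its local maxima. Each has $2^P$ distinct nonzero values.

For $\alpha$ near $1$, the function $\alpha\psi$ is tame. Its local maxima $u^i(\alpha)$ are given by (4) with coefficients $(\alpha\mu,\alpha\beta)$. The rational function $\alpha\mapsto u^i(\alpha)\cdot z$ vanishes at $0$ but not at $1$, so it is nonconstant. We can therefore choose $m=B2^P$ numbers $\alpha_\ell$ near $1$ such that, for each $i$, the numbers $u^i(\alpha_\ell)\cdot z$ are distinct over all pairs $(\ell,z)$.

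Add to $\psi$ a smooth, $C^2$-small function that is constant near each of these numbers. This preserves tameness and does not move the local maxima. For fixed $i$, every maximal minor of the matrix $\big(\psi(u^i(\alpha_\ell)\cdot z)\big)_{\ell,z}$ is a nonzero polynomial in the added constants. Choose the constants so that no such minor vanishes.

In any choice of local maxima $u_1,\dots,u_m$, some index $i$ occurs at least $2^P$ times. The corresponding features span $\mathbb R^\Omega$. ∎

### A.2 Proof of Proposition 2

Put $q=|v|^2$ and $\theta=(u,q)$. In this subsection, $\Delta$ denotes a one-step increment and $\mathbb E_k$ denotes expectation given the past. Stop the process when $|u|>1$ or $q>q_0$, where $q_0\le1$ is a small constant. Until then,

$$|\Delta u|,\ |\Delta v_i|=O(\eta),\qquad|\Delta q|=\eta\,O(q+\delta+|v\cdot x'|).\tag{5}$$

By Khintchine's inequality, every conditional $L^p$ norm of these increments is $O(\eta)$.

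**Step 1: the irrelevant weights stay small.** Averaging (2), first over $x_i$ in the case of $v_i$, gives

$$\begin{aligned}\mathbb E_k\Delta u&=\eta\,[\nabla\Psi(u)+O(\sqrt q+1/d)],\\ \mathbb E_k\Delta v_i&=\eta\,[(\kappa(u)+O(\sqrt q))v_i+O(1/d)],\\ \mathbb E_k\Delta q&=\eta\,[2(\kappa(u)+O(\sqrt q))q+O(\delta+1/d)].\end{aligned}$$

Since $\kappa<0$ at all critical points, there are $\Gamma,c_0>0$ with $\kappa-\Gamma|\nabla\Psi|^2\le-2c_0$ on $\mathcal B$. Set $\tilde v=e^{-\Gamma\Psi(u)}v$. The last two formulas hold for $\tilde v_i$ and $|\tilde v|^2$ with $\kappa-\Gamma|\nabla\Psi|^2$ in place of $\kappa$. For small $q_0$, it follows that:

- the drift of $\tilde v_i$ points toward zero when $|\tilde v_i|$ exceeds a constant times $1/d$;
- the drift of $|\tilde v|^2$ is negative when it exceeds a constant times $\delta$;
- the drift of $|u|^2$ is negative near $|u|=1$.

Consider the martingale parts of the $O(d)$ stopped processes $\tilde v_i$, $|\tilde v|^2$, $|u|^2$ and $\Psi(u)$. By the Burkholder–Davis–Gundy inequality, their maxima up to step $n$ have $L^p$ norm $O(\eta\sqrt n)=O(\sqrt{\log d/d})$. Take $p=30$ and use a union bound. On an event $\mathcal G$ of probability $1-o(1)$, all of them stay below $d^{-2/5}$ in absolute value.

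On $\mathcal G$, none of these processes can move against its drift by more than $O(d^{-2/5})$. So, for small $\delta$, the process is not stopped before step $n$, and

$$q\le C_1\delta,\qquad\|v\|_\infty\le C_1d^{-2/5},\tag{6}$$

with $C_1$ independent of $\delta$. From now on, also stop the process if (6) fails.

**Step 2: the drift depends only on $\theta$.** Let $G$ be an independent standard Gaussian and let $\omega=u\cdot z+\sqrt q\,G$. Define
$$F_\delta(u,q)=\Big(\mathbb E[r\varphi(\omega)z]-u,\ \ 2q\big(\mathbb E[r\varphi'(\omega)]-1\big)+\delta\,\mathbb E[(y+2)^2\varphi(\omega)^2]\Big).$$

The drift of $\theta$ involves $\xi=v\cdot x'$ only through $\varphi(u\cdot z+\xi)$, its square, and its product with $\xi$. The fourth derivatives of these functions are $O(1+|\xi|)$. Signs and Gaussians have the same first three moments. So replacing the coordinates of $x'$ by Gaussians one at a time costs $O(\|v\|_4^4)$, which is $O(d^{-4/5})$ by (6). Gaussian integration by parts then gives

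$$\mathbb E_k\Delta\theta=\eta\,[F_\delta(\theta)+O(d^{-4/5})].\tag{7}$$

The map $F_\delta$ is affine in $\delta$ and is $C^1$ up to $q=0$. Extend it to $q<0$ keeping both properties.

**Step 3: leaving a saddle.** Let $u^*$ be a critical point that is not a local maximum. Then $F_0(u^*,0)=0$, and the Jacobian there is the invertible matrix
$$\mathcal J=\begin{pmatrix}H(u^*)&*\\0&2\kappa(u^*)\end{pmatrix}.$$
For small $\delta$, the map $F_\delta$ therefore has a zero $\theta^*$ close to $(u^*,0)$.

Let $\Pi_\pm$ be the positive and negative spectral projections of $H(u^*)$, and let $e$ be a unit vector in the range of $\Pi_+$. Since $r$ and $\varphi(u^*\cdot z)$ are positive, the function $r\varphi(u^*\cdot z)\,e\cdot z$ takes both signs and has positive variance. Hence, near $(u^*,0)$,
$$\mathbb E_k|\Pi_+\Delta u|^2\ge c_1\eta^2$$
for some $c_1>0$. By (5) and (6), we also have $\mathbb E_k|\Delta u|^2=O(\eta^2)$ and $\mathbb E_k(\Delta q)^2=O(\delta\eta^2)$.

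Let $S=\operatorname{diag}(L_1\Pi_+-\Pi_-,\,-L_2)$. Choose $L_1$ large, then $L_2$ large, then $\delta$ small. This makes the symmetric part of $S\mathcal J$ positive definite and gives $\mathbb E_k[\Delta\theta^\top S\Delta\theta]\ge\eta^2$. By continuity of the Jacobian, there is a neighbourhood of $(u^*,0)$, independent of small $\delta$, on which
$$(\theta-\theta^*)^\top SF_\delta(\theta)\ge c_2|\theta-\theta^*|^2.$$

Put $W=(\theta-\theta^*)^\top S(\theta-\theta^*)$ and $D^2=|\theta-\theta^*|^2+\eta$. The error $d^{-4/5}$ in (7) is $o(\sqrt\eta)$. So, in this neighbourhood and for large $d$,

$$\mathbb E_k\Delta W\ge c_3\eta D^2,\qquad\mathbb E_k|\Delta W|^p=O(\eta^pD^p)\quad(p=2,3).\tag{8}$$

For a constant $L\ge1$, let $\Lambda(W)=\operatorname{arsinh}(W/(L\eta))$. Then $\Lambda'(W)=(W^2+L^2\eta^2)^{-1/2}$, and
$$|\Lambda''(W+s)|\le\Lambda'(W+s)^2\le\frac{\Lambda'(W)}{L\eta}\Big(1+\frac{|s|}{L\eta}\Big).$$
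Fix $L$ large. Taylor's formula and (8) give
$$\mathbb E_k\Delta\Lambda\ge\Lambda'(W)\,\eta D^2\,\big(c_3-O(1/L)\big)\ge c_4\eta,$$
where the last step uses $|W|+L\eta=O(D^2)$.

Up to and including the exit step, $|\Lambda|=O(\log d)$. By optional stopping, from any starting state in the neighbourhood, the expected number of steps until the process leaves it or is stopped is $O(\eta^{-1}\log d)$.

**Step 4: boundedly many saddles are visited.** Around each critical point take an *outer ball* of radius $\zeta$. Shrink $\zeta$ so that the doubled balls are disjoint and lie in $\mathcal B$, Step 3 applies in the outer balls of the saddles, and each local maximum maximizes $\Psi$ on its doubled ball.

Take also *inner balls* of radius $\zeta'<\zeta/2$. If $\delta$ is small given $\zeta'$, then outside the inner balls
$$\mathbb E_k\Delta\Psi\ge\tfrac12\eta|\nabla\Psi|^2\ge c_5\eta.$$
By (5), going from distance $\zeta/2$ to distance $\zeta$ from a critical point takes at least a constant times $1/\eta$ steps. On $\mathcal G$, this raises $\Psi$ by at least some $g>0$ that does not depend on $\zeta'$ or $\delta$. Choose $\zeta'$ so that $\Psi$ varies by less than $g/4$ on each inner ball.

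Let $\tau_1$ be the first entry into an inner ball, and $\tau_1'$ the next exit from the corresponding outer ball. Define $\tau_2,\tau_2',\dots$ in the same way. On $\mathcal G$, for $\tau_i'\le k\le\min(\tau_{i+1},n)$,
$$\Psi(u_k)\ge\Psi(u_{\tau_i})+g/2+c_5\eta\,(k-\tau_i').$$

This inequality has two consequences. First, a process that enters the inner ball of a local maximum never leaves its outer ball, since $\Psi$ would then exceed the maximum. Second, since $\Psi$ is bounded, the number of visits is bounded by a constant, and the total number of steps between visits is $O(1/\eta)$. The drift bound gives the same estimate for the steps before $\tau_1$.

By Step 3 and Markov's inequality, the visits to saddles take more than $n/2$ steps with probability $O(1/C)+o(1)$, for fixed $\delta$. Otherwise, $u_n$ is within $\zeta$ of a local maximum, and $|v_n|\le\sqrt{C_1\delta}\le\zeta$. If there are no saddles, $O(1/\eta)$ steps suffice. ∎

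### A.3 Proof of Theorem 1

**Part 1.** Take $\psi$ and $\alpha_1,\dots,\alpha_m$ from Proposition 1. By richness, there are disjoint, bounded, nonempty open sets $O_\ell\subset\mathbb R^2$ on which $\gamma\sigma(\cdot+b)$ is as close as we like to $\alpha_\ell\psi$ in $C^2(J)$. We can thus arrange two things. Every neuron with $(\gamma,b)\in O_\ell$ is tame. Moreover, for any choice of one neuron from each $O_\ell$ and one local maximum for each, the resulting features represent $r$ with coefficients bounded by a fixed constant.

Choose $N$ so that, with probability at least $1-\varepsilon/3$, each $O_\ell$ contains some $(\gamma_j,b_j)$. Select one such neuron for each $\ell$.

Condition on all the $(\gamma_j,b_j)$ and apply Proposition 2 to the selected neurons. Then average, using the reverse Fatou lemma for the limits in $d$, $C$ and $\delta$ in turn. For any $\zeta>0$, this gives $\delta$ and $C$ such that, for large $d$, all selected neurons end within $2\zeta$ of their sets $\mathcal U$, except on a further event of probability at most $\varepsilon/3$.

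Since
$$\|\sigma(w\cdot x+b)-\sigma(w'\cdot x+b)\|_{L^2}\le\|\sigma'\|_\infty|w-w'|,$$
a small enough $\zeta$ yields second-layer weights $a^*$, bounded independently of $d$, with $R(a^*)\le\varepsilon/3$.

The second phase is least-squares SGD in the fixed dimension $N$, with bounded features and labels. Its mean flow is $\dot a=-\frac N2\nabla R(a)$, and convexity gives
$$R(a_T)\le R(a^*)+\frac{|a_0-a^*|^2}{NT}.$$
Fix $T$ so that the last term is at most $\varepsilon/3$ whenever $|a_0|\le1$, which holds with probability $1-o(1)$. Set $\eta^a=T/n_2$. By the discrete Gronwall inequality, the last iterate differs from $a_T$ by $O(n_2^{-1/2})$ in $L^2$, uniformly in $d$. A large constant $n_2$ completes the proof.

**Part 2.** Extend $4\psi$ from $J$ to a smooth $\sigma$ that is $C^1$-close to $\tanh$ and equals $\tanh$ outside a compact set. Take $N=m$, $\gamma_j=\alpha_j/4$ and $b_j=0$. The argument of Part 1 applies with every neuron selected.

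**Part 3.** Let $V$ be closed, with $\Delta>0$. Let $s_j$ be the component of $w_j$ in $V^\perp\subseteq\mathbb R^P$, and put $D^2=\frac1N\sum_j|s_j|^2$. Let $\tilde f$ be the network with weights $w_j-s_j$. Below, $C$ depends only on $K$ and $P$.

We have $|f-\tilde f|\le CD$ pointwise. The function $\tilde f$ and its neurons depend only on $(\Pi z,x')$. So closedness gives
$$\mathbb E\big[(y-\tilde f)\,\sigma'((w_j-s_j)\cdot x+b_j)\,(I-\Pi)z\big]=0.$$
The same expectation for the actual network therefore has norm at most $C(|s_j|+D)$.

Weight decay can only shrink $s_j$, and the gradient term changes it by at most $C/d$. Squaring the update and averaging over $j$ gives
$$\mathbb ED_{k+1}^2\le(1+C/d)\,\mathbb ED_k^2+C/d^2,\qquad D_0^2\le C/d.$$
Hence $\mathbb ED_n^2=O(d^{-1}e^{Cn/d})$, which is $O(d^{-1/2})$ for $n\le d\log d/(2C)$.

Every function of $(\Pi z,x')$ has risk at least $\Delta$, so $\sqrt R\ge\sqrt\Delta-CD_n$. Markov's inequality completes the proof.

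**Part 4.** Take a regular $\varphi$ that is $C^1$-close to $\varphi_0$. Its potential is strictly concave on $\mathcal B$, with a single critical point $u$.

By Lemma 2(b), $V=V(u)$ is the fixed subspace of a group of signed permutations, so $\mathbb E[z\mid\Pi z]\in V$. By Lemma 2(a), also $\mathbb E[rz\mid\Pi z]\in V$. Thus $V$ is closed. Since $h$ is not degenerate, $r$ is a function of $\Pi z$.

Repeat the final argument of Section A.1 with $\Pi\Omega$ in place of $\Omega$. It gives features that span all functions of $\Pi z$. If $0\in\Pi\Omega$, one column of the matrix equals $\psi(0)$ throughout, but its maximal minors are still nonzero polynomials.

Under $C^2$-small changes of the activation, the maximizer stays in $V$, by Lemma 2(a) and uniqueness. So the spanning property persists. There are no saddles, and Proposition 2 applies with $n_1=\lceil Cd\rceil$. The proofs of Parts 1 and 2 are otherwise unchanged. ∎
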